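# Sample Complexity of Path Integral Solvers for Backup Plan Constrained Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup plan constrained model predictive control stores a diversion plan for each of $m$ alternative destinations and each abort time in a horizon of $N$ steps. Its sampling-based solver, 3M, updates all these plans once per time step with a single weight per sample. This article determines how many samples $M$ are needed to keep the expected optimality gap below $\varepsilon$. We assume a fixed look-ahead time and flight duration, no hard constraints, isotropic Gaussian sampling, a primary weight bounded below, and alternative weights of order $1/m$. For controllable linear vehicles with quadratic costs and $m\ge2$ spread-out alternatives, small $\varepsilon$, and $N\ge1/\varepsilon$, the least sufficient $M$ satisfies
$$\log M\asymp N\log(m/\varepsilon)+m/\varepsilon^2 .$$
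The lower bound holds for every temperature and noise level chosen from past data, and also for elite averaging. We then modify the solver so that each backup plan is weighted by its own cost and is reset whenever it is worse than zero input. For this solver, $O(\varepsilon^{-2})$ samples suffice for all $m$ and all $N\ge C\varepsilon^{-3}$. This guarantee also covers nonlinear problems whose mission costs are smooth and strongly convex in the inputs.

## I. Introduction

When an aircraft must abandon its route, there is little time to plan a diversion, so the plan should already be in memory. Backup plan constrained model predictive control (MPC), introduced by Kim et al. [1] and developed by Tao et al. [2], maintains such plans. Along with the inputs toward the primary destination, it optimizes inputs toward every alternative destination for every abort time. The resulting problem has order $mN^2$ variables.

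Both papers solve this problem with multi-horizon multi-objective model predictive path integral control (3M). The solver perturbs all variables together, gives each sample one weight, and averages. The stability analysis in [2] assumes an exact minimizer, and the effect of the sample size is studied by simulation. We ask how many samples are needed before the stored backup plans are close to optimal. Two features make this question specific to backup planning. Each plan contributes only about $1/(mN)$ of the cost that determines the weights, and each is discarded after fewer than $N$ updates.

Model predictive path integral control (MPPI) [3] has a substantial theory for a single horizon. With infinitely many samples, it contracts on quadratic costs [4] and can be viewed as preconditioned gradient descent [5]. Sufficient sample sizes appear in [6–8], and closed-loop stability is studied in [7, 9–11]. Exponential obstructions are known for unstable plants [12] and for a class of methods that execute one sampled sequence, which excludes MPPI [13]. The closest calculation to ours is that of Ito, Honda, and Wasa [10], who relate feedback gain to effective sample size through Gaussian importance sampling [14]. A small effective sample size, however, does not prove that a warm-started optimizer fails, because inaccurate steps can still accumulate progress. Such progress is studied for evolution strategies on fixed objectives [15, 16].

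The use of local weights also has precedents. Path integral policy improvement uses a different weight at each time step [17], and block particle filters use local weights to avoid dependence on dimension [18]. We apply this idea to the branches of a backup plan. The analysis borrows the probability-weighted norm of scenario optimization [19] and the descent argument of gradient-free optimization [20].

In this paper, we prove three results for problems without hard constraints and with isotropic Gaussian sampling.

1. For nondegenerate linear-quadratic problems with comparably weighted alternatives, solvers that average samples with one monotone weight per sample need exponentially many samples in both $N$ and $m$ to reach a small gap. Theorem 1 treats a fixed look-ahead time. Theorem 2 treats a fixed sampling period, for plants without exponentially unstable modes.
2. For a fixed look-ahead time and flight duration, suitably tuned 3M attains this lower bound up to a constant factor in $\log M$ (Theorem 3).
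3. In the same regime, a branchwise version of 3M needs only $O(\varepsilon^{-2})$ samples once $N\ge C\varepsilon^{-3}$, for smooth and strongly convex mission costs (Theorem 4).

To our knowledge, these are the first sample complexity bounds that account for the branching structure of 3M.

Section II states the problem, and Section III describes the branchwise solver. Sections IV and V contain the proofs. Section VI applies the results to the vehicle models of [2].

## II. Feasibility Maximization Problem and the 3M Solver

Consider the system
$$x_{k+1}=x_k+h\big(f(x_k)+Bu_k\big),\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^{n_u},\tag{1}$$
with sampling period $h$, horizon $N\ge2$, and look-ahead time $T=Nh$. Mission $i\in\{0,\dots,m\}$ has running cost $h(\ell^i(x)+u^\top Ru)$, with $R\succ0$, and terminal cost $F^i(x)$. Mission $0$ is the primary mission.

### A. Multi-horizon Inputs and Cost Function

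We call the $N$ inputs toward the primary destination the *trunk*. For $1\le i\le m$ and $1\le n\le N-1$, the *branch* $b=(i,n)$ follows the first $N-n$ trunk inputs and then applies $n$ *private* inputs toward alternative $i$. This is the sequence $\mathbf U^i_{N-1-n}$ of [2].

Collect all independent inputs, multiplied by $\sqrt h$, in $z\in\mathbb R^D$. Write $z^0\in\mathbb R^d$ for the trunk and $z^b$ for the private inputs of branch $b$, where
$$d=Nn_u,\qquad D=\big(N+mN(N-1)/2\big)n_u .$$
Let $J^0$ and $J^b$ be the $N$-step costs of the trunk and of branch $b$ for their respective missions. Given mission weights $\alpha^0,\dots,\alpha^m$ that sum to one, the feasibility maximization problem is to minimize
$$J(x,z)=\alpha^0J^0(x,z)+\sum_b\omega^bJ^b(x,z),\qquad \omega^{(i,n)}=\frac{\alpha^i}{N-1}.\tag{2}$$
The optimality gap is $\Gamma(x,z)=J(x,z)-\min J(x,\cdot)$. It bounds the weighted excess cost $\sum_b\omega^b(J^b-\min_{z^b}J^b)$ of the stored backup plans.

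### B. Warm Start and Accuracy

At time $t$, the solver turns a warm start $\bar z_t$ into a plan $z_t$, and the first trunk input is applied. The next warm start is obtained by deleting that input and appending a zero input to every sequence. Thus branch $(i,n)$ becomes $(i,n+1)$, branch $(i,N-1)$ is discarded, and the new branch $(i,1)$ has private input zero. We take $\bar z_0=0$.

Fix $r\ge2$, so that the flight lasts $r$ horizons. Write $\Gamma_t=\Gamma(x_t,z_t)$ and $\bar\Gamma_t=\Gamma(x_t,\bar z_t)$. A solver is **$\varepsilon$-accurate** if
$$\mathbb E\,\Gamma_t\le\varepsilon\qquad\text{for all }N\le t\le rN.$$
We write $\mathbb E_t$ for expectation given everything that precedes the samples drawn at time $t$.

### C. Common-Weight Solvers

A *common-weight solver* draws independent vectors $\xi_1,\dots,\xi_M\sim\mathcal N(0,I_D)$, evaluates $J_q=J(x_t,\bar z_t+\sigma\xi_q)$, and sets
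$$z_t=\bar z_t+\Delta_t,\qquad \Delta_t=\sigma\sum_{q=1}^Mw_q\xi_q .\tag{3}$$
The weights are nonnegative functions of $(J_1,\dots,J_M)$ that sum to one and treat the samples symmetrically. Each $w_q$ is nonincreasing in $J_q$. Both $\sigma>0$ and the weighting rule may depend arbitrarily on the past.

The 3M solver is the case $w_q\propto\exp(-J_q/\lambda)$, with temperature $\lambda$. Best-sample selection and elite averaging are also included. A fixed covariance shape for the $n_u$ input components can be reduced to the identity by a change of input coordinates.

## III. Branchwise 3M Algorithm

The 3M solver computes the cost of every branch in every sample, but uses only their weighted sum. Algorithm 1 uses the individual costs as well. Define
$$W(x,z)=1+|x|^2+J(x,z),\qquad W_t=W(x_t,z_t),\qquad \bar W_t=W(x_t,\bar z_t).$$

> **Algorithm 1: Branchwise 3M Solver**
>
> **Input:** state $x_t$ and warm start $\bar z_t$.
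> **Tuning parameters:** sample size $M$ and step size $\eta$.
>
> 1. Set $\lambda=\eta\bar W_t$ and $\sigma^2=\eta\lambda$.
> 2. Set $z=\bar z_t$. For each branch $b$, replace $z^b$ by zero if this lowers $J^b$.
> 3. Draw independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,I_D)$. Simulate $z+\sigma\xi_q$, recording the total cost $J_q$ and the branch costs $J^b_q$.
> 4. Set $z_t^0=z^0+\sigma\sum_qw_q\xi^0_q$, with normalized weights $w_q\propto\exp(-J_q/\lambda)$.
> 5. For each $b$, set $z_t^b=z^b+\sigma\sum_qw^b_q\xi^b_q$, with normalized weights $w^b_q\propto\exp(-J^b_q/\lambda)$.

The sampling and the trunk update (lines 3 and 4) are those of 3M. Line 5 removes both the factor $\omega^b$ and the other branches from the weights of branch $b$. Line 2 keeps every branch cost of order $\bar W_t$ or less, so that one temperature serves all branches. Lines 1 and 2 require two additional simulations of the multi-horizon inputs.

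## IV. Sample Complexity of Common-Weight Solvers

We state the assumptions and then bound the progress of a single update. This gives the lower bounds. The matching upper bound for 3M comes last.

**Assumption 1.** The mission weights are constant and satisfy $\alpha^0\ge a$ and $a/m\le\alpha^i\le1/(am)$ for $i\ge1$, where $a\in(0,1]$.

**Assumption 2.** The function $f$ is globally Lipschitz. The functions $\ell^i,F^i$ are nonnegative and $C^1$, with $\ell^i(0)+F^i(0)\le C_0$ and $|\nabla\ell^i(x)|+|\nabla F^i(x)|\le C_0(1+|x|)$. For every initial state, each $N$-step mission cost is $C^2$ in its $d$ scaled inputs, with Hessian between $\mu I$ and $\Lambda I$, where $\mu>0$.

**Assumption 3.** We have $f(x)=Ax$, with $(A,B)$ controllable and $B$ of full column rank. The costs are $\ell^i(x)=(x-p^i)^\top Q(x-p^i)$ and $F^i(x)=(x-p^i)^\top P(x-p^i)$, with $P,Q\succ0$. The destinations satisfy $Ap^i=0$, $|p^i|\le C_0$, and
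$$\frac1m\sum_{i=1}^m|p^i-\bar p|^2\ge a,\qquad \bar p=\frac1m\sum_{i=1}^mp^i .$$

The last condition says that the alternatives are spread out, and it forces $m\ge2$. Except in Theorem 2, $T$ is fixed and $h=T/N$. Assumption 3 then implies Assumption 2, with $\mu=2\lambda_{\min}(R)$. Positive constants $c,C$ may change from line to line. They depend on the fixed data, including $T$, $r$, and $x_0$, but not on $N,m,M,\varepsilon$, or the accuracy parameter $\delta$ used below.

Define $\|v\|^2=|v^0|^2+\sum_b\omega^b|v^b|^2$. Summing the Hessian bounds in (2) gives
$$a\mu\|v\|^2\le v^\top\nabla_z^2J\,v\le\Lambda\|v\|^2 .\tag{4}$$
Under Assumption 3, the Hessian is a constant matrix $H$. Then $\Gamma_t=\frac12|z_t-z_t^*|_H^2$, where $z_t^*$ is the minimizer at $x_t$ and $|v|_H^2=v^\top Hv$. Since $\omega^b\asymp1/(mN)$, the min–max principle gives two facts:

- **(S1)** All eigenvalues of $H$ are at least $c/(mN)$, and at least $d$ of them are at least $c$.
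- **(S2)** All eigenvalues of $H$ are at most $C$, and all but $d$ of them are at most $C/(mN)$.

The first lemma says that the mean update is limited in the same way as a proximal gradient step, with a step length bounded in terms of $M$.

**Lemma 1.** *Let $J(x_t,\cdot)$ be quadratic with Hessian $H\succ0$, and suppose that at least $k\ge4$ eigenvalues of $H$ are at least $\beta>0$. Every common-weight update satisfies*
$$|\langle v,\mathbb E_t\Delta_t\rangle|\le\frac{2\varphi}{\beta}\,|v|_H\sqrt{2\,\mathbb E_t\Gamma_t}\qquad\text{for all }v\in\mathbb R^D,\tag{5}$$
*with $\varphi=6M^{2/k}$. If $k\ge16$ and $M\le2^{k/8}$, one may also take $\varphi=(4\sqrt{\log M}+12)/\sqrt k$.*

*Proof.* Work in an eigenbasis of $H$, with eigenvalues $\nu_j$. Put
$$y=(\bar z_t-z_t^*)/\sigma,\quad y^+=(z_t-z_t^*)/\sigma,\quad Z\sim\mathcal N(y,I),\quad S=\sum_j\nu_jZ_j^2 .$$
Let $\psi(s)$ be $M$ times the expected weight of the first sample when its cost is fixed at $\min J+\sigma^2s/2$. Then $\psi$ is nonincreasing and $0\le\psi\le M$. By symmetry, $\mathbb E\psi(S)=1$ and $\mathbb E_ty^+=\mathbb E[\psi(S)Z]$.

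*(I) The mean update.* For bounded measurable $g$ and an independent $\chi^2_2$ variable, we use the classical identity [21]
$$\mathbb E[g(Z_j^2)Z_j]=y_j\,\mathbb E\,g(Z_j^2+\chi^2_2).$$
For $g(s)=e^{-\theta s}$, both sides equal $y_j(1+2\theta)^{-1}\mathbb Ee^{-\theta Z_j^2}$, and uniqueness of Laplace transforms gives the general case. With $G(s)=\mathbb E\psi(S+s)$, it follows that
$$\mathbb E_ty_j^+=\rho_jy_j,\qquad\rho_j=\mathbb E\,G(\nu_j\chi^2_2)\le1.\tag{6}$$

*(II) A decomposition of $S$.* If $\nu_j\ge\beta$, the Laplace transform of $\nu_jZ_j^2$ divided by that of $\beta\chi_1^2$ equals
$$\exp\left(-\int_0^\infty(1-e^{-\theta s})\left[\frac{e^{-s/(2\nu_j)}-e^{-s/(2\beta)}}{2s}+\frac{y_j^2}{4\nu_j}e^{-s/(2\nu_j)}\right]ds\right).$$
The bracket is nonnegative and integrable, so this is the Laplace transform of a compound Poisson variable. Hence $S$ has the law of $\beta X+Y$, where $X\sim\chi^2_k$ and $Y\ge0$ are independent.

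*(III) The slope of $G$.* The density of $X$, extended by zero, is absolutely continuous. Its logarithmic derivative is $\frac12((k-2)/x-1)$. Moving the shift $s$ onto this density gives
$$-G'(s)=\frac1{2\beta}\,\mathbb E\left[\psi(\beta X+Y+s)\left(\frac{k-2}{X}-1\right)\right].$$
For $s\ge0$, the factor $\psi$ lies in $[0,M]$ and has mean at most one. Therefore, for every $\theta\ge0$,
$$-2\beta G'(s)\le\theta+M\int_\theta^\infty\Pr(k/X-1>u)\,du .\tag{7}$$
Chernoff's inequality bounds the probability by $e^{-kI(u)/2}$, where $I(u)=\log(1+u)-u/(1+u)$.

Using $I(u)\ge\log(1+u)-1$ and $1+\theta=eM^{2/k}$, the right side of (7) is at most $2eM^{2/k}\le6M^{2/k}$.

For the second value of $\varphi$, use $I(u)\ge u^2/8$ on $[0,1]$ and $I(u)\ge\frac14\log(1+u)$ on $[1,\infty)$. With $\theta=4\sqrt{(\log M)/k}$, the right side of (7) is at most
$$\theta+2\sqrt{\pi/k}+\frac{M2^{1-k/8}}{k/8-1}\le\frac{4\sqrt{\log M}+12}{\sqrt k}.$$

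*(IV) Conclusion.* In both cases, $G(s)\ge(1-\varphi s/(2\beta))_+$. Put $\kappa_j=\varphi\nu_j/\beta$. Since $\chi^2_2/2$ is a standard exponential variable, (6) gives
$$\rho_j\ge1-\kappa_j(1-e^{-1/\kappa_j})\ge\frac1{1+2\kappa_j},$$
where we used $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. Hence
$$|\mathbb E_ty_j^+-y_j|=\frac{1-\rho_j}{\rho_j}|\mathbb E_ty_j^+|\le\frac{2\varphi}{\beta}\nu_j|\mathbb E_ty_j^+|.$$
The Cauchy–Schwarz and Jensen inequalities now give (5). ∎

Apply Lemma 1 with $k=d$ and with $k=D$, using (S1), and let $\tau$ be the smallest resulting value of $2\varphi/\beta$. Since $D\asymp mN^2$, for $N\ge16$ we obtain
$$\tau\le CM^{2/d},\qquad\text{and}\qquad\tau\le C\sqrt m\,\big(1+\sqrt{\log M}\big)\ \text{ if }M\le2^{D/8}.\tag{8}$$

Next we isolate a part of the optimal plan that does not depend on the random state. Let $\Pi$ be the orthogonal projection that sets the trunk to zero and replaces $z^{(i,n)}$ by $z^{(i,n)}-\frac1m\sum_{i'}z^{(i',n)}$. Thus $\Pi z$ records how the plans toward different alternatives differ. Let $\Pi_j$ additionally set to zero all but the last $j$ inputs of each branch.

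**Lemma 2.** *Under Assumptions 1 and 3, the vector $\zeta=\Pi z_t^*$ does not depend on $x_t$ or on the mission weights. There is $c_0\in(0,1)$ such that $|\Pi_j\zeta|^2\ge c\,mj$ whenever $N\ge C$ and $1\le j\le c_0N$.*

*Proof.* The optimal private inputs of branch $(i,n)$ solve an $n$-step linear-quadratic problem. They are linear in the pair formed by $p^i$ and the branching state, and that state is the same for all $i$. Hence $\zeta^{(i,n)}/\sqrt h$ is the optimal $n$-step input from state zero to the target $p^i-\bar p\in\ker A$.

For $p\in\ker A$, let $u_s(\theta;p)$, $0\le\theta\le s\le T$, be the corresponding continuous-time optimal input on a horizon of length $s$. It is linear in $p$ and jointly continuous in $(s,\theta)$. The discrete Riccati and state recursions are consistent one-step schemes for their differential equations. Thus the input at step $l$ of the $n$-step problem is $u_{nh}(lh;p)+O(h)|p|$, uniformly in $l<n\le N$.

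We claim that $\int_0^T|u_s(s;p)|^2ds>0$ for $p\ne0$. The optimality condition is
$$Ru_s(\theta)=\gamma(s-\theta)-B^\top\Big(e^{A^\top(s-\theta)}Px(s)+\int_\theta^se^{A^\top(\vartheta-\theta)}Qx(\vartheta)\,d\vartheta\Big),\tag{9}$$
where
$$\gamma(\theta)=B^\top\Big(e^{A^\top\theta}P+\int_0^\theta e^{A^\top\vartheta}Q\,d\vartheta\Big)p .$$
If $\gamma\equiv0$, differentiation and controllability give $(A^\top P+Q)p=0$. Since $Ap=0$, this implies $p^\top Qp=0$, a contradiction. Therefore $\gamma(\theta)=\theta^kg+O(\theta^{k+1})$ for some $k\ge0$ and $g\neq0$.

Because $\sup|x|\le Cs\sup|u_s|$, equation (9) gives, for small $s$,
$$u_s(\theta)=(s-\theta)^kR^{-1}g+O(s^{k+1}).$$
If $k=0$, then $u_s(s)\ne0$ for small $s$. If $k\ge1$, then
$$Ru_s(s)=-B^\top Px(s)=-\frac{s^{k+1}}{k+1}B^\top PBR^{-1}g+O(s^{k+2}),$$
which is nonzero for small $s>0$ because $B^\top PB\succ0$. This proves the claim.

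The integral is thus a positive definite quadratic form on $\ker A$. For $1\le l\le c_0N$, sum over $n$ the squared norms of the $l$th input from the end of $\zeta^{(i,n)}$. By uniform continuity, this sum is at least half the integral at $p=p^i-\bar p$, provided $c_0$ is small and $N$ is large. Summing over $l\le j$ and over $i$ completes the proof. ∎

**Theorem 1.** *Let Assumptions 1 and 3 hold, with $T$ fixed. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$, every $\varepsilon$-accurate common-weight solver satisfies*
$$M\ge\max\left\{\left(\frac{cm}{\varepsilon}\right)^{Nn_u/2},\ \exp\left(\frac{cm}{\varepsilon^2}\right)\right\}.\tag{10}$$

The proof rests on the age of the inputs. The last $j$ inputs of a branch have received at most $j$ updates, and leaving them at zero costs order $j/N$. They must therefore be corrected within order $\varepsilon N$ steps. Their curvature is of order $1/(mN)$, so this requires $\tau\gtrsim m/\varepsilon$.

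*Proof.* By (S1) and accuracy,
$$\mathbb E|\Pi z_t-\zeta|^2\le C\varepsilon mN,\qquad N\le t\le2N.\tag{11}$$
In particular, $\Pi\Delta_t$ is integrable for $N<t\le2N$. A unit vector $v$ in the range of $\Pi$ has $|v|_H^2\le C/(mN)$ by (4). Lemma 1 therefore gives
$$|\mathbb E\,\Pi\Delta_t|\le C\tau\sqrt{\varepsilon/(mN)},\qquad N<t\le2N.\tag{12}$$
The warm start moves each surviving private input one place farther from the end of its branch. Hence, with $\Pi_0=0$,
$$|\mathbb E\,\Pi_jz_t|\le|\mathbb E\,\Pi_{j-1}z_{t-1}|+|\mathbb E\,\Pi\Delta_t|.$$
Iterate this $j$ times from $t=2N$, and use (11), (12), and Lemma 2. For $j\le c_0N$, we get
$$c\sqrt{mj}\le C\sqrt{\varepsilon mN}+Cj\tau\sqrt{\varepsilon/(mN)}.$$
Take $j=\lceil C_1\varepsilon N\rceil$, with $C_1$ large enough that the first term on the right is at most half the left side. Since $\varepsilon N\ge1$, we have $j\le(C_1+1)\varepsilon N\le c_0N$ when $\varepsilon_0$ is small. It follows that
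$$\tau\ge cm/\varepsilon.\tag{13}$$

The first inequality in (8) now gives the first bound in (10). If $M\le2^{D/8}$, the second gives $1+\sqrt{\log M}\ge c\sqrt m/\varepsilon$, so $\log M\ge cm/\varepsilon^2$ for small $\varepsilon_0$. Otherwise, $\log M\ge cmN^2\ge cm/\varepsilon^2$. ∎

The experiments in [2] lengthen the horizon at a fixed sampling period. The exponential growth persists in that regime.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $h$ fixed instead of $T$. Suppose that the eigenvalues of $I+hA$ have modulus at most one. Then the statement of Theorem 1 holds with $\sqrt\varepsilon$ in place of $\varepsilon$ in (10).*

*Proof.* The lower bound in (4) does not depend on $T$. Hence (S1), (8), (11), and the description of $\zeta$ at the start of the proof of Lemma 2 remain valid. For $p\in\ker A$, the optimal $n$-step inputs from zero to $p$ converge entrywise to the infinite-horizon optimal input $u(p)$. This sequence is linear in $p$, decays exponentially, and is nonzero for $p\ne0$.

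Call a finite input sequence *null* if it steers zero back to zero. Let $s^{n_x}+a_1s^{n_x-1}+\dots+a_{n_x}$ be the characteristic polynomial of $I+hA$. By the Cayley–Hamilton theorem, every translate of $(g,a_1g,\dots,a_{n_x}g)$ is null. If $u(p)$ is orthogonal to all null sequences, then
$$u_l+a_1u_{l+1}+\dots+a_{n_x}u_{l+n_x}=0\qquad\text{for all }l.$$
Run backward, this recurrence has at most polynomial growth. Exponential decay then forces $u(p)=0$, and hence $p=0$.

Since $\ker A$ is finite dimensional, there is a length $k_0$ such that the orthogonal projection $v(p)$ of $u(p)$ onto the null sequences of length $k_0$ satisfies $\langle v(p),u(p)\rangle\ge c|p|^2$. Form $v\in\mathbb R^D$ by placing $v(p^i-\bar p)$ on the first private inputs of each branch $(i,n)$ with $n\ge N/2$. For large $N$,
$$\Pi v=v,\qquad|v|^2\le CmN,\qquad\langle v,\zeta\rangle\ge cmN.$$

Tracing the branches back through the warm starts gives
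$$\langle v,z_{2N}\rangle=\sum_{k=0}^{N-2}\langle v_k,\Delta_{2N-k}\rangle,$$
where $\Pi v_k=v_k$. On each branch, $v_k$ is zero or an initial segment of the zero-padded sequence $v(p^i-\bar p)$. The state perturbation it causes lasts at most $k_0$ steps, so $|v_k|_H\le C$. Lemma 1 and (11) yield
$$cmN\le CmN\sqrt\varepsilon+CN\tau\sqrt\varepsilon.$$
Thus $\tau\ge cm/\sqrt\varepsilon$ for small $\varepsilon$. The proof ends as after (13). ∎

**Remark 1.** Both proofs allow mission weights that depend on the past, within the bounds of Assumption 1. They also allow any initial plan and any appended inputs common to all alternatives, such as those in [2]. In particular, starting from the exact minimizer does not help.

For the upper bounds, we need to know how much accuracy the warm start can lose.

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $T$ fixed, and let $0<\delta\le1$. If a solver satisfies*
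$$\mathbb E_t\Gamma_t\le\frac{\bar\Gamma_t+h\bar W_t}{1+h/\delta}\qquad\text{for all }t,\tag{14}$$
*then it is $C\delta$-accurate.*

*Proof.* Let $u$ be the input applied at time $t$, and put $\varrho=hu^\top Ru\le W_t$. By Grönwall's inequality, the squared state norms along branch $b$ are at most $C(1+|x_t|^2+J^b)$. The same holds for the trunk with $J^0$, and $J^0\le W_t/a$.

Deleting the first step, or discarding a branch, removes at least $\varrho$ from the corresponding cost. Appending zero inputs adds at most $ChW_t$ to the weighted sum. Each new branch costs at most $CW_t$, and their total weight is at most $Ch$. Hence
$$J(x_{t+1},\bar z_{t+1})\le J(x_t,z_t)-\varrho+ChW_t.\tag{15}$$

Let $V(x)=\min J(x,\cdot)$. The zero plan gives $V(x)\le C(1+|x|^2)$. Evaluating the minimizer for $x_{t+1}$ at $x_t$, and again using Grönwall's inequality, shows that $V(x_t)-V(x_{t+1})$ is at most
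$$C(1+|x_t|+|x_{t+1}|)\,|x_{t+1}-x_t|.$$
The same expression bounds $|x_{t+1}|^2-|x_t|^2$. Since $|x_{t+1}-x_t|\le Ch(1+|x_t|)+C\sqrt{h\varrho}$, Young's inequality bounds it by $\varrho+ChW_t$. Combining this with (15),
$$\bar W_{t+1}\le(1+Ch)W_t,\qquad\bar\Gamma_{t+1}\le\Gamma_t+ChW_t.$$

Because $W_t-\bar W_t=\Gamma_t-\bar\Gamma_t$, condition (14) implies $\mathbb E_tW_t\le(1+h)\bar W_t$. Thus $\mathbb EW_t$ and $\mathbb E\bar W_t$ are at most $C$ for $t\le rN$. It follows that $\mathbb E\Gamma_t\le(\mathbb E\Gamma_{t-1}+Ch)/(1+h/\delta)$, and so
$$\mathbb E\Gamma_t\le C\delta+C(1+h/\delta)^{-t}.$$
For $t\ge N$, we have $(1+h/\delta)^t\ge T/\delta$, which finishes the proof. ∎

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $T$ fixed, and let $0<\varepsilon\le1$. Run 3M with $\lambda=\bar W_t$ and $\sigma^2=\eta\lambda$, for a suitable constant $\eta\asymp m/\varepsilon$. It is $\varepsilon$-accurate whenever*
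$$M\ge\left(\frac{Cm}{\varepsilon}\right)^{Nn_u/2}\exp\left(\frac{Cm}{\varepsilon^2}\right).$$
*Consequently, for sufficiently small $\varepsilon$ and $N\ge1/\varepsilon$, the least sample size of an $\varepsilon$-accurate common-weight solver satisfies*
$$\log M\asymp N\log(m/\varepsilon)+m/\varepsilon^2 .$$

*Proof.* We verify (14) with $\delta=c\varepsilon$. By (S1), we can choose $\eta\asymp m/\delta$ so that $\eta H\succeq(h/\delta)I$.

Put $y=\bar z_t-z_t^*$, $y^+=z_t-z_t^*$, and $Z\sim\mathcal N(y,\sigma^2I)$. Let $L(Z)$ be proportional to $\exp(-|Z|_H^2/(2\lambda))$, normalized to have mean one. The Gaussian integrals used in [4, 14] give
$$\hat y:=\mathbb E[L(Z)Z]=(I+\eta H)^{-1}y,\qquad K:=\mathbb EL(Z)^2\le e^{2\bar\Gamma_t/\lambda}\prod_j\frac{1+\eta\nu_j}{\sqrt{1+2\eta\nu_j}},$$
where $\nu_j$ are the eigenvalues of $H$. In particular, $|\hat y|_H^2\le2\bar\Gamma_t/(1+h/\delta)^2$.

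The $j$th factor is bounded by both $\sqrt{1+\eta\nu_j}$ and $\exp(\eta^2\nu_j^2/2)$. Use the first bound for the $d$ largest eigenvalues and the second for the others. By (S2) and $\bar\Gamma_t\le\lambda$,
$$K\le(Cm/\delta)^{d/2}\exp(Cm/\delta^2).\tag{16}$$

Let $E=\mathbb E|Z|_H^2=2\bar\Gamma_t+\sigma^2\operatorname{tr}H$. By (S2), $E\le C(mN/\delta)\bar W_t$. With independent copies $Z_q$ of $Z$,
$$y^+-\hat y=\frac{\sum_qL(Z_q)(Z_q-\hat y)}{\sum_qL(Z_q)}.$$
The terms in the numerator have mean zero. Since $L$ decreases with $|Z|_H$, we have $\mathbb E[L^2|Z|_H^2]\le KE$. Therefore the event $\sum_qL(Z_q)\ge M/2$ contributes at most $16KE/M$ to $\mathbb E_t|y^+-\hat y|_H^2$.

The complementary event has probability at most $4K/M$. Convexity and monotonicity of the weights give $|y^+|_H^2\le\frac1M\sum_q|Z_q|_H^2$, and $\mathbb E|Z|_H^4\le3E^2$. By Cauchy–Schwarz, for $M\ge K$,
$$\mathbb E_t|y^+-\hat y|_H^2\le CE\sqrt{K/M}.$$
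Hence
$$\mathbb E_t\Gamma_t\le\frac{\bar\Gamma_t}{(1+h/\delta)^2}+CE\,(K/M)^{1/4}.$$
Since $h/(1+h/\delta)\ge c\delta/N$, condition (14) holds once $M\ge K(CmN^2/\delta^2)^4$. The polynomial factor is absorbed by increasing $C$ in (16). Lemma 3 gives accuracy, and Theorem 1 gives the final assertion. ∎

## V. Sample Complexity of the Branchwise Solver

We now show that Algorithm 1 avoids both exponential factors. The costs need not be quadratic.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $T$ fixed, and let $0<\varepsilon\le1$. If*
$$N\ge C\varepsilon^{-3}\qquad\text{and}\qquad M\ge C\varepsilon^{-2},$$
*then Algorithm 1, with a suitable $\eta\asymp1/(\varepsilon N)$, is $\varepsilon$-accurate for every $m\ge1$.*

We first show that the weights of each block are spread over order $M$ samples. We then bound the mean and the second moment of its update. Together, these show that Algorithm 1 takes a noisy gradient step in the norm $\|\cdot\|$, in which $J$ is well conditioned by (4).

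*Proof.* Put $\delta=c\varepsilon$ and $\eta=2h/(a\mu\delta)$. The condition on $N$ ensures that $h\le\delta$, that $\eta^2N\le1$, and that $\eta$ is sufficiently small. Let $z$ be the plan after line 2. All expectations below are conditional on the past.

The reset does not increase $J$. It also ensures that, for every branch,
$$J^b(x_t,z)\le C(1+|x_t|^2+|z^0|^2)\le C\bar W_t.$$
Fix a block $b$, allowing $b=0$ for the trunk. Let $\Phi$ be the cost that determines its weights $w_q$: this is $J$ for the trunk and $J^b$ otherwise. Write
$$g^b=\nabla_{z^b}\Phi(z),\qquad\Delta^b=z_t^b-z^b,\qquad G(\xi)=\Phi(z+\sigma\xi)/\lambda .$$

*(I) Spread of the weights.* A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $|\nabla\Phi|^2\le2\Lambda\Phi$. Each mission cost involves only $d$ coordinates, so
$$\Phi(z+\sigma\xi)\le2\Phi(z)+\Lambda\sigma^2X,$$
where $X$ is a convex combination of possibly dependent $\chi^2_d$ variables. Consequently,
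$$|\nabla G|^2\le2\Lambda\eta G\le C(1+\eta^2X).\tag{17}$$
The Maurey–Pisier inequality [22] states that a $C^1$ function of a standard Gaussian vector satisfies
$$\mathbb Ee^{\theta(G-\mathbb EG)}\le\mathbb Ee^{\pi^2\theta^2|\nabla G|^2/8}.$$
For $\theta=\pm4$, Jensen's inequality and (17) bound the right side by $C(1-C\eta^2)^{-d/2}\le C$.

Let $\bar G$ be the average of the values $G(\xi_q)$. The arithmetic–geometric mean inequality gives $w_q\le M^{-1}e^{\bar G-G(\xi_q)}$. Monotonicity of the weights gives $\sum_qw_qG(\xi_q)\le\bar G$. Applying Cauchy–Schwarz and Jensen to the first fact, and (17) to the second, we obtain
$$\mathbb E\sum_qw_q^2\le\frac CM,\qquad\mathbb E\sum_qw_q|\nabla G(\xi_q)|^2\le C.\tag{18}$$

*(II) Mean of the update.* Gaussian integration by parts gives
$$\mathbb E\Delta^b=-\eta\,\mathbb E\sum_qw_q(1-w_q)\nabla_{z^b}\Phi(z+\sigma\xi_q)=-\eta(\theta^bg^b+e^b).$$
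Here $\theta^b=1-\mathbb E\sum_qw_q^2\ge1/2$, and $e^b$ is the error made by evaluating the gradients at $z$. Each mission cost involves $d$ coordinates, so $\mathbb E|\nabla_{z^b}\Phi(z+\sigma\xi)-g^b|^2\le\Lambda^2\sigma^2d$. By Cauchy–Schwarz and (18),
$$|e^b|^2\le\Big(\mathbb E\sum_qw_q^2\Big)M\Lambda^2\sigma^2d\le C\sigma^2N.\tag{19}$$

*(III) Second moment of the update.* Fix a coordinate $l$ of the block. Regard $w=(w_q)$ as a function of $Y=(\xi_{1,l},\dots,\xi_{M,l})$, with Jacobian $Dw$. Two Gaussian integrations by parts give
$$\mathbb E(\langle w,Y\rangle-\operatorname{div}w)^2=\mathbb E|w|^2+\mathbb E\operatorname{tr}\big((Dw)^2\big)\le\mathbb E|w|^2+\mathbb E|Dw|_F^2 .$$
The entries of $Dw$ are $-w_q(\mathbf 1_{q=q'}-w_{q'})\partial_lG(\xi_{q'})$. Hence both $\frac12|Dw|_F^2$ and $(\operatorname{div}w)^2$ are at most $\sum_qw_q(\partial_lG(\xi_q))^2$. Summing over the at most $d$ coordinates of the block and using (18),
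$$\mathbb E|\Delta^b|^2\le\sigma^2\Big(2d\,\mathbb E\sum_qw_q^2+6\,\mathbb E\sum_qw_q|\nabla G(\xi_q)|^2\Big)\le C\sigma^2\Big(\frac NM+1\Big).\tag{20}$$

*(IV) Descent.* The vector $g=(g^b)$ is the gradient of $J$ for the inner product associated with $\|\cdot\|$. By (4), $\|g\|^2\ge2a\mu\,\Gamma(x_t,z)$. The block weights in this norm sum to at most two. The upper bound in (4), together with (19) and (20), therefore gives
$$\mathbb EJ(x_t,z_t)\le J(x_t,z)-\frac\eta4\|g\|^2+C\sigma^2\Big(\eta N+\frac NM+1\Big).$$
Substituting $\sigma^2=\eta^2\bar W_t$ and the value of $\eta$, and using $\Gamma(x_t,z)\le\bar\Gamma_t$,
$$\mathbb E_t\Gamma_t\le\Big(1-\frac h\delta\Big)\bar\Gamma_t+Ch\bar W_t\Big(\frac1{N\delta^3}+\frac1{M\delta^2}\Big).$$
The hypotheses make the last term at most $h\bar W_t/2$. Since $h\le\delta$, condition (14) holds, and Lemma 3 completes the proof. ∎

**Remark 2.** This proof and Lemma 3 use only that the mission weights are constant and positive, with $\alpha^0\ge a$. The weights of the alternatives may otherwise be arbitrarily unequal.

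## VI. Illustrative Examples

The two planar vehicle models in [2], a single integrator and a double integrator, satisfy Assumption 3 and the eigenvalue condition of Theorem 2. In both, $n_u=m=2$. Take mission weights that satisfy Assumption 1. For small $\varepsilon$ and sufficiently large $N$, the results specialize as follows.

| Solver | Quantity held fixed | Sample size for accuracy $\varepsilon$ |
|---|---|---|
| Any common-weight solver | Sampling period | At least $(c/\sqrt\varepsilon)^N$ |
| Any common-weight solver | Look-ahead time | At least $(c/\varepsilon)^N$ |
| 3M, tuned as in Theorem 3 | Look-ahead time | $(C/\varepsilon)^Ne^{C/\varepsilon^2}$ suffices |
| Branchwise 3M | Look-ahead time | $C/\varepsilon^2$ suffices |

In particular, there is a fixed accuracy that 3M cannot maintain on these models as $N$ grows, if its sample size is polynomial in $N$.

The quantity that limits the step length in (8) is $M^{2/d}$. It is about $2.5$ for $N=10$ and $M=10^4$, and about $1.15$ for $N=50$ and $M=10^3$, two settings reported in [2]. At $N=50$, doubling it requires multiplying the sample size by $2^{50}$. These figures illustrate the scaling only. We have not evaluated the constants or run simulations, and we make no claim about the gap in those particular experiments.

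## VII. Conclusion

For nondegenerate linear-quadratic backup planning with a fixed look-ahead time, we determined the sample complexity of common-weight solvers up to a constant factor in the exponent. It is exponential in both the horizon and the number of alternatives. The cause is that short-lived, lightly weighted backup plans share their sample weights with the primary plan and with one another. Weighting each plan by its own cost, with a simple reset, reduces the requirement to $O(\varepsilon^{-2})$ on sufficiently fine time grids.

These results concern the optimality of the stored plans over a finite flight. They do not establish asymptotic stability, and they do not cover hard constraints, nonconvex costs, or general covariance adaptation. The constant-sample guarantee is proved only for a fixed look-ahead time.

## References

[1] H. Kim, H. Yoon, W. Wan, N. Hovakimyan, L. Sha, and P. Voulgaris, "Backup Plan Constrained Model Predictive Control," arXiv:2103.14819.

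[2] R. Tao, H. Kim, H.-J. Yoon, W. Wan, N. Hovakimyan, L. Sha, and P. Voulgaris, "Backup Plan Constrained Model Predictive Control with Guaranteed Stability," arXiv:2306.06102.

[3] G. Williams, A. Aldrich, and E. A. Theodorou, "Model Predictive Path Integral Control: From Theory to Parallel Computation," *Journal of Guidance, Control, and Dynamics*, Vol. 40, 2017.

[4] Z. Yi, C. Pan, G. He, G. Qu, and G. Shi, "CoVO-MPC: Theoretical Analysis of Sampling-based MPC and Optimal Covariance Design," arXiv:2401.07369.

[5] M. Fazlyab, S. Sharifi, and J. Wang, "Model Predictive Path Integral Control as Preconditioned Gradient Descent," arXiv:2603.24489.

[6] H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan, and P. Voulgaris, "Sampling Complexity of Path Integral Methods for Trajectory Optimization," arXiv:2203.10067.

[7] C. Lei, D. Nesic, and Y. Pu, "Finite Sample Guarantees of MPPI: Suboptimality, Sample Complexity and Closed-Loop Guarantees," arXiv:2611.22142.

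[8] C. Fiedler and G. Borghi, "Semi-global Convergence and Finite-Sample Error Bounds for Model Predictive Path Integral Control," arXiv:2611.26406.

[9] H.-J. Yoon and H. Kim, "Finite-Sample Closed-Loop Stability of Model Predictive Path Integral Control for Linear Time-Invariant Systems," arXiv:2607.04006.

[10] J. Ito, K. Honda, and Y. Wasa, "Exploration as Feedback in Model Predictive Path Integral Control," arXiv:2611.19252.

[11] "A Hidden Path: Stabilising MPPI via Warm Starts," arXiv:2612.40082.

[12] C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu, and G. Shi, "Hybrid Feedback Sampling for Sample-Efficient Model Predictive Control," arXiv:2608.19443.

[13] "Reducing the Sample Complexity of Sampling-based Control via Horizon Splitting," arXiv:2612.09522.

[14] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance Sampling: Intrinsic Dimension and Computational Cost," *Statistical Science*, Vol. 32, 2017.

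[15] H.-G. Beyer, *The Theory of Evolution Strategies*, Springer, 2001.

[16] J. Jägersküpper, "Lower Bounds for Randomized Direct Search with Isotropic Sampling," *Operations Research Letters*, Vol. 36, 2008.

[17] E. Theodorou, J. Buchli, and S. Schaal, "A Generalized Path Integral Control Approach to Reinforcement Learning," *Journal of Machine Learning Research*, Vol. 11, 2010.

[18] P. Rebeschini and R. van Handel, "Can Local Particle Filters Beat the Curse of Dimensionality?" *Annals of Applied Probability*, Vol. 25, 2015.

[19] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and Policy Aggregation in Optimization Under Uncertainty," *Mathematics of Operations Research*, Vol. 16, 1991.

[20] Y. Nesterov and V. Spokoiny, "Random Gradient-Free Minimization of Convex Functions," *Foundations of Computational Mathematics*, Vol. 17, 2017.

[21] G. G. Judge and M. E. Bock, *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*, North-Holland, 1978.

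[22] G. Pisier, "Probabilistic Methods in the Geometry of Banach Spaces," *Probability and Analysis*, Lecture Notes in Mathematics, Vol. 1206, Springer, 1986.
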